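\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\K}{K}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\conv}{conv}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bkappa}{\boldsymbol{\kappa}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\eps}{\varepsilon}

\title{Algorithmic Optimality on Convex Sets}
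\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lutz and Lutz showed that the outer measure $\bkappa$, which weighs a subset of $\R^n$ by its simplest rational point, is optimal on balls of radius $2^{-r}$ up to a factor of $2^{o(r)}$. We ask whether it remains optimal on the $2^{-r}$-neighborhoods of convex sets of diameter at most $1$. We prove that it does if and only if $n\leq 2$. The worst-case loss is $\Theta(\log r)$ bits on the line and in the plane, and $\Theta(r)$ bits in every higher dimension. For $d$-dimensional convex sets in $\R^n$, our main theorem determines the linear rate of loss to within a factor of five, and exactly when $n$ is large compared to $d$. The planar argument also has a classical consequence: every subset of the $M\times M$ integer grid has a weak $\eps$-net whose size is nearly linear in $1/\eps$ and polylogarithmic in $M$.
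\end{abstract}

\section{Introduction}

Algorithmic information theory offers two natural ways to weigh a set $E\subseteq\R^n$. One may add up the a priori probabilities of its rational points, obtaining $\bm(E)$, or one may keep only its simplest rational point $q$, obtaining $\bkappa(E)=2^{-\K(q)}$. Lutz and Lutz~\cite{LL} showed that $\bm$ is a \emph{globally optimal} outer measure and that $\bkappa$ is not. They also showed that $\bkappa$ is \emph{locally optimal}: on cubes and balls of size $2^{-r}$ it is within a factor of $2^{o(r)}$ of $\bm$. From this they deduced that the local dimensions of every locally optimal outer measure are the algorithmic dimensions.

Their notion of domination makes sense for arbitrary families of sets, although they apply it only to cubes and balls. A ball is a neighborhood of a point. Here we ask what happens when the point is replaced by a convex set. Does local optimality still determine an outer measure on such sets? Equivalently, must such a set contain a simple point whenever it has large a priori probability?

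Earlier coding theorems for sets do not decide this. The theorem of Case and J.~Lutz~\cite{CL}, on which the local optimality of $\bkappa$ rests, needs the sets at each precision to be disjoint. Epstein and Levin~\cite{EL,Levin} allow arbitrary finite sets, but their error term involves the information that the set carries about the halting problem. Covering arguments like those of Vereshchagin and Vit\'anyi~\cite{VV} lose the logarithm of the number of bits that describe a set. This is harmless for ellipsoids or simplices, but for convex sets at precision $r$ it amounts to about $(n-1)r/2$ bits.

In Section~\ref{sec:coding} we prove a coding theorem for convex sets whose error, for $n\geq 2$, is $(n-2)r/2+O(\log r)$. The saving of one dimension makes $\bkappa$ optimal on convex sets in the plane. The idea is to cover the set by translates of an inscribed polytope with few vertices, using only $O(r)$ translation vectors that do not depend on the set.

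In Section~\ref{sec:failure} we show that optimality fails in every higher dimension, already for neighborhoods of flat polygons. For convex sets of dimension at most $d$ in $\R^n$, where $d\geq 1$ and $n\geq 2$, let $g=\min\{d-1,n-2\}$. Our main theorem places the worst-case loss between $gr/10$ and $gr/2$ bits, up to $O(\log r)$, and shows that the upper bound is attained when $n$ is large compared to $d$. Thus two-dimensional convex sets lose $\Theta(\log r)$ bits in $\R^2$, at least $r/5-O(\log r)$ bits in $\R^3$, and $r/2\pm O(\log r)$ bits in $\R^4$ and beyond. We do not determine the exact rate in $\R^3$.

In Section~\ref{sec:nets} we turn to the classical counterpart of our question, the size of weak $\eps$-nets. In the plane, Rubin~\cite{Rubin} reduced the upper bound on the exponent of $1/\eps$ to $3/2+o(1)$, and the best bound known to us is $O(\eps^{-3/2})$~\cite{Plane}. We obtain a nearly linear bound for point sets whose coordinates are integers of $\eps^{-o(1)}$ bits. We also show that, when no precision is specified, the exponent relating $\bkappa$ to $\bm$ on convex sets is exactly the weak $\eps$-net exponent.

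The work closest to Section~\ref{sec:failure} is that of Bhore, Browne, and Zheng~\cite{BBZ}, who recently proved that weak $\eps$-nets in $\R^3$ can require $\Omega(\eps^{-3/2})$ points. The discovery of a polynomial gap in three dimensions is theirs. Our polygons in $\R^3$ and $\R^4$ exhibit the same exponent $3/2$, and we claim no new lower bound in terms of $\eps$. Such a bound does not by itself answer our question, since the examples might need more than $O(\log(1/\eps))$ bits of precision. Our constructions are designed to control the precision, and in $\R^4$ they do so optimally.

\section{Optimal Outer Measures and Convex Sets}\label{sec:prelim}

We begin by recalling the objects studied in~\cite{LL} and stating our question precisely.

Fix a universal prefix machine $U$. For $q\in\Q^n$, let $\K(q)$ be the prefix Kolmogorov complexity of $q$, and let $\bm(q)=\sum_{U(\pi)=q}2^{-|\pi|}$. We write $\K(q\mid\zeta)$ and $\bm(q\mid\zeta)$ for the versions conditioned on a finite object $\zeta$. We use the Kraft inequality, the maximality of $\bm$ among lower semicomputable subprobability measures, the coding theorem
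\begin{equation}\label{eq:coding}
\K(q\mid\zeta)=\log\frac{1}{\bm(q\mid\zeta)}+O(1),
\end{equation}
and the symmetry of information
\begin{equation}\label{eq:soi}
\K(z,q)=\K(z)+\K(q\mid z,\K(z))+O(1).
\end{equation}
All of these can be found in~\cite{LV}. Logarithms are binary. For $E\subseteq\R^n$, let
\[\K(E)=\min_{q\in E\cap\Q^n}\K(q),\qquad \bkappa(E)=2^{-\K(E)},\qquad \bm(E)=\sum_{q\in E\cap\Q^n}\bm(q),\qquad \HH(E)=\log\frac1{\bm(E)}.\]
Then $\HH(E)\leq\K(E)$. We write $B(x,\rho)$ for an open ball, $B(D,\rho)=\bigcup_{x\in D}B(x,\rho)$ for the open $\rho$-neighborhood of a set $D$, and $\K_r(x)=\K(B(x,2^{-r}))$.

\begin{definition}[\cite{LL}]
Let $\mu$ and $\nu$ be outer measures on $\R^n$.
\begin{enumerate}
\item $\mu$ is \emph{strongly finite} if $\mu(\R^n\setminus\Q^n)=0$ and $\sum_{q\in\Q^n}\mu(\{q\})<\infty$. Such a $\mu$ is \emph{lower semicomputable} if its values on finite subsets of $\Q^n$ are uniformly computably approximable from below.
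\item $\mu$ \emph{dominates} $\nu$ on a sequence $\cA=(\cA^{(r)}\mid r\in\N)$ of families of sets if there is a positive function $\beta(r)=2^{-o(r)}$ with $\mu(E)\geq\beta(r)\nu(E)$ whenever $E\in\cA^{(r)}$. Domination \emph{on balls} refers to the open balls of radius $2^{-r}$, and domination \emph{on dyadic cubes} to the dyadic cubes of side $2^{-r}$.
\item $\mu$ is \emph{locally optimal} if it is strongly finite and lower semicomputable and dominates every such outer measure on dyadic cubes.
\end{enumerate}
\end{definition}

\begin{theorem}[\cite{LL}]\label{thm:LL}
The outer measure $\bm$ is strongly finite and lower semicomputable, and every such outer measure is bounded by a constant multiple of $\bm$. The outer measure $\bkappa$ is locally optimal, and every locally optimal outer measure dominates $\bkappa$ on balls.
\end{theorem}

\begin{definition}
Let $0\leq d\leq n$ and $r\in\N$. Let $\cC_d^{(r)}$ be the family of all sets $B(D,2^{-r})$, where $D\subseteq\R^n$ is a nonempty compact convex set of dimension at most $d$ and diameter at most $1$. Let $\cC_d=(\cC_d^{(r)}\mid r\in\N)$. The \emph{deficiency} of $\bkappa$ on $\cC_d$ is
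\[\Gamma_{n,d}(r)=\sup_{C\in\cC_d^{(r)}}\big(\K(C)-\HH(C)\big)=\sup_{C\in\cC_d^{(r)}}\log\frac{\bm(C)}{\bkappa(C)}.\]
\end{definition}

The family $\cC_0^{(r)}$ consists of the balls of radius $2^{-r}$. By Theorem~\ref{thm:LL}, $\bkappa$ dominates every strongly finite, lower semicomputable outer measure on $\cC_d$ if and only if $\Gamma_{n,d}(r)$ is finite and $o(r)$.

\begin{observation}\label{obs:mono}
If $n\leq n'$ and $d\leq d'$, then $\Gamma_{n',d'}(r)\geq\Gamma_{n,d}(r)-O(1)$.
\end{observation}
\begin{proof}
Given $C=B(D,2^{-r})\subseteq\R^n$, let $C^*=B(D\times\{0\},2^{-r})\subseteq\R^{n'}$. This set contains $C\times\{0\}$ and projects onto $C$, so $\HH(C^*)\leq\HH(C)+O(1)$ and $\K(C^*)\geq\K(C)-O(1)$.
\end{proof}

From now on we write $\delta=2^{-r}$. Implicit constants may depend on the dimensions and on $U$. For $r<2$, read $O(r)$ and $O(\log r)$ as $O(1)$.

\section{A Coding Theorem for Convex Sets}\label{sec:coding}

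We first prove a coding theorem for polytopes with few vertices. This step adapts standard arguments from algorithmic statistics~\cite{GTV,VV}. A \emph{finite distribution} is a probability measure on $\Q^n$ with finite support and rational values.

\begin{lemma}\label{lem:block}
If $\bm(E\mid\zeta)=2^{-h}>0$, then there is a finite distribution $\mu$ such that
\[\K(\mu\mid\zeta)+\log\frac1{\mu(E)}\leq h+O(\log(h+2)).\]
\end{lemma}
\begin{proof}
Enumerate the programs $\pi$ that output a rational point on condition $\zeta$. Starting from $0$, lay half-open intervals of lengths $2^{-|\pi|}$ end to end, and label each with the output of its program. These intervals fill some interval $[0,\omega)$ with $0<\omega\leq1$. The nonterminating binary expansion of $\omega$ partitions $[0,\omega)$ into dyadic intervals $I_a$ of distinct lengths $2^{-a}$, where $a\geq1$.

Let $\mu_a$ be the distribution of the label of a uniformly random point of $I_a$. The right endpoint of $I_a$ is less than $\omega$, so $I_a$ is completely labeled after finitely many steps. Hence $\mu_a$ is a finite distribution that is computable from $\zeta$ and $I_a$, and $\K(\mu_a\mid\zeta)\leq a+O(\log(a+1))$. We have $2^{-h}=\sum_a2^{-a}\mu_a(E)$, and the terms with $a>h+2$ contribute at most $2^{-h-1}$. Some $a\leq h+2$ therefore satisfies $2^{-a}\mu_a(E)\geq2^{-h-1}/(h+2)$. Take $\mu=\mu_a$.
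\end{proof}

Let $\gamma=\delta/(16n)$. A \emph{grid polytope} in $\R^k$ is the convex hull of a nonempty finite subset of $\gamma\Z^k$.

\begin{lemma}\label{lem:polytope}
If $P\subseteq\R^n$ is a grid polytope with diameter at most $3$ and at most $v$ vertices, then
\[\K(P)\leq\HH(P)+\log v+O(\log r).\]
\end{lemma}
\begin{proof}
Choose $z\in\Z^n$ with $P\subseteq z+[0,4]^n$. This cube has $2^{O(r)}$ grid points, so we may assume that $v$ is a power of $2$ with $\log v=O(r)$. Let $\zeta=(z,\K(z))$ and $h=\log(1/\bm(P\mid\zeta))$. Every rational $q\in P$ satisfies $\K(z,q)=\K(q)+O(1)$, so~\eqref{eq:coding} and~\eqref{eq:soi} give
\[\HH(P)=\K(z)+h+O(1).\]
Since $P$ contains a grid point, $h=O(r)$. By Lemma~\ref{lem:block}, there are a finite distribution $\mu$ and $j\in\N$ with $\mu(P)\geq2^{-j}$ and $\K(\mu\mid\zeta)+j\leq h+O(\log r)$.

Let $\cF$ be the family of grid polytopes in $z+[0,4]^n$ that have at most $v$ vertices and $\mu$-measure at least $2^{-j}$. Then $P\in\cF$ and $|\cF|\leq2^{O(rv)}$. For any subfamily of $\cF$, averaging shows that some point in the support of $\mu$ lies in at least a $2^{-j}$ fraction of its members. Choosing such points greedily gives a list of $O(2^jrv)$ rational points that meets every member of $\cF$. This list is computable from $\zeta$, $\mu$, $r$, $j$, and $\log v$. Describing a point of $P$ by its position in the list, we obtain
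\[\K(P)\leq\K(z)+\K(\mu\mid\zeta)+j+\log v+O(\log r)\leq\HH(P)+\log v+O(\log r).\qedhere\]
\end{proof}

We also need a classical approximation theorem.

\begin{theorem}[\cite{BI}]\label{thm:BI}
Let $e\geq1$ and $0<\rho\leq1$. Every nonempty compact convex subset of the unit ball in $\R^e$ is within Hausdorff distance $\rho$ of a polytope with $O(\rho^{-(e-1)/2})$ vertices.
\end{theorem}

\begin{corollary}\label{cor:sandwich}
Let $1\leq e\leq k\leq n$, and let $D\subseteq\R^k$ be a nonempty compact convex set of dimension at most $e$ and diameter at most $3$. There is a grid polytope $Q$ with $O(\delta^{-(e-1)/2})$ vertices such that
\[D+[-\gamma/2,\gamma/2]^k\subseteq Q\subseteq B(D,\delta/4).\]
\end{corollary}
\begin{proof}
Approximate $D$ to within $\gamma$ by applying Theorem~\ref{thm:BI}, rescaled, in an $e$-dimensional affine subspace. Rounding the vertices gives a grid polytope $Q_0$ within Hausdorff distance $3\gamma/2$ of $D$ in the maximum norm. Let $Q=Q_0+[-2\gamma,2\gamma]^k$. The first inclusion is immediate, and the second holds because $\frac72\gamma\sqrt k<\delta/4$.
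\end{proof}

An inscribed polytope may miss nearly all of the a priori probability of a convex set, since that probability may lie near the boundary. However, translation by a simple vector costs little, even when the vector is much longer than $\delta$. The next lemma exploits this.

\begin{construction}\label{con:V}
Let $W=\gamma\Z^n\cap[-\delta,\delta]^n$, let $\Lambda=\{\delta,2\delta,4\delta,\ldots,2\}$, let $\mathbf e=(0,\ldots,0,1)$, and define
\[V_r=\left\{v+\tfrac{i\lambda}{4}\mathbf e\;\middle|\;v\in W,\ \lambda\in\Lambda,\ i\in\Z,\ |i|\leq8\right\}.\]
\end{construction}

Since $|W|=O(1)$, the set $V_r$ has $O(r)$ elements, each of complexity $O(\log r)$. For $1\leq d\leq n$, let
\[g=g(n,d)=\max\{0,\min\{d-1,n-2\}\}.\]

\begin{lemma}\label{lem:cover}
For every $C\in\cC_d^{(r)}$ there is a grid polytope $P$ with $O(r2^{gr/2})$ vertices such that
\[P\subseteq C\subseteq P+V_r.\]
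\end{lemma}
\begin{proof}
Let $C=B(D,\delta)$ and $D_+=D+[-\gamma/2,\gamma/2]^n$. Every vector of length less than $\delta$ is within $\gamma/2$ of an element of $W$ in the maximum norm, so
\begin{equation}\label{eq:nudge}
C\subseteq D_++W.
\end{equation}
If $d<n$ or $n=1$, then $g=d-1$, and Corollary~\ref{cor:sandwich} gives a suitable $P$ with $D_+\subseteq P\subseteq C$.

Now suppose that $d=n\geq2$, so that $g=n-2$. Call the direction $\mathbf e$ vertical, and let a prime denote projection onto the first $n-1$ coordinates. For $x\in C'$, let $w(x)$ be the length of the vertical chord of $C$ above $x$. The function $w$ is positive and concave, hence continuous, on the open convex set $C'$. We have $B(D_+,\delta/2)\subseteq C$, so $\delta\leq w\leq3$ on $D_+'$. If $x\in D_+'$ and $|y-x|<\delta/4$, then $2y-x\in C'$, and concavity gives
\begin{equation}\label{eq:half}
w(y)\geq w(x)/2.
\end{equation}

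For each $\lambda\in\Lambda$, the set $D_\lambda=\{x\in D_+'\mid w(x)\geq\lambda\}$ is compact and convex. If it is nonempty, Corollary~\ref{cor:sandwich} gives a grid polytope $Q_\lambda\subseteq\R^{n-1}$ with $O(2^{gr/2})$ vertices and
\[D_\lambda\subseteq Q_\lambda\subseteq B(D_\lambda,\delta/4).\]
By~\eqref{eq:half}, the chord of $C$ above each vertex of $Q_\lambda$ has length at least $\lambda/2$. Since $\lambda/4$ is a multiple of $\gamma$ and exceeds $\gamma$, this chord contains a segment of length $\lambda/4$ with endpoints in $\gamma\Z^n$. Choose one such segment for each $\lambda$ and each vertex of $Q_\lambda$, and let $P$ be the convex hull of all these segments. Then $P\subseteq C$, and $P$ has $O(r2^{gr/2})$ vertices. By convexity, the vertical line above any point of $Q_\lambda$ meets $P$ in a segment of length at least $\lambda/4$.

Let $p\in D_+$, and choose $\lambda\in\Lambda$ with $\lambda\leq w(p')<2\lambda$. Then $p'\in Q_\lambda$. The chord of $C$ through $p$ thus has length less than $2\lambda$ and contains a segment of $P$ of length $\lambda/4$. It follows that $p-\frac{i\lambda}4\mathbf e\in P$ for some integer $i$ with $|i|\leq8$. Together with~\eqref{eq:nudge}, this shows that $C\subseteq P+V_r$.
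\end{proof}

\begin{theorem}\label{thm:upper}
For all $1\leq d\leq n$, $r\in\N$, and $C\in\cC_d^{(r)}$,
\[\K(C)\leq\HH(C)+\frac{gr}{2}+O(\log r).\]
\end{theorem}
\begin{proof}
Let $P$ be as in Lemma~\ref{lem:cover}. For $v\in V_r$ and $q\in\Q^n$ we have $\K(q)\leq\K(q+v)+O(\log r)$. Hence, by the coding theorem,
\[\bm(C)\leq\sum_{v\in V_r}\bm(P+v)\leq2^{O(\log r)}\bm(P).\]
Lemma~\ref{lem:polytope} now gives
\[\K(C)\leq\K(P)\leq\HH(P)+\frac{gr}2+O(\log r)\leq\HH(C)+\frac{gr}2+O(\log r).\qedhere\]
\end{proof}

A logarithmic error term cannot be avoided.

\begin{observation}\label{obs:log}
For all $n\geq1$, $\Gamma_{n,n}(r)\geq\log r-O(\log\log r)$ as $r\to\infty$.
\end{observation}
\begin{proof}
Let $t=\log r-3$. For $1\leq s<r$, let $\varphi_s$ be the fraction of the dyadic cubes $Q\subseteq[0,1)^n$ of side $2^{-s}$ that satisfy $\K(Q)\leq ns+t$. By the Kraft inequality,
\[\sum_{s=1}^{r-1}\varphi_s\leq\sum_{q\in\Q^n}\ \sum_{s:\,ns\geq\K(q)-t}2^{-ns}\leq\sum_{q\in\Q^n}2^{t+1-\K(q)}\leq\frac r4<r-1.\]
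So for some $s$ there is such a cube with $\K(Q)>ns+t$. Its inscribed open ball $C$ belongs to $\cC_n^{(r)}$. Let $R$ be the least power of $2$ with $R\geq2r$. Then $C$ contains $\Omega(2^{n(R-s)})$ points of $2^{-R}\Z^n$, each of complexity at most $nR+\K(R)+O(1)$. Since $\K(R)=O(\log\log r)$, we have $\HH(C)\leq ns+O(\log\log r)$.
\end{proof}

\section{Failure of Optimality in Higher Dimensions}\label{sec:failure}

Our lower bounds come from families of flat polytopes that share their vertices heavily but overlap little elsewhere. Sharing makes the vertices probable. The small overlap lets us avoid every simple point of $\R^n$ by deleting at most half of the vertices of some polytope. The following lemma isolates this argument.

\begin{lemma}\label{lem:count}
Fix $c_0\in\N$. Let $L$ and $X$ be nonempty finite sets, let $p:L\times X\to\R^n$, and, for $\ell\in L$ and $S\subseteq X$, let
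\[C(\ell,S)=B\big(\conv\{p(\ell,x)\mid x\in S\},\delta\big).\]
Suppose that $\tau$ and $\Delta\geq1$ satisfy the following three conditions.
\begin{enumerate}[(i)]
\item For each $\ell$, the points $p(\ell,x)$ lie in an affine subspace of dimension $d$, and their pairwise distances are between $2\delta$ and $2^{c_0}$.
\item $\K_r(p(\ell,x))\leq\tau$ for all $\ell$ and $x$.
\item Each $u\in\R^n$ has a set $T(u)\subseteq L\times X$ of at most $\Delta$ pairs such that, whenever $u\in C(\ell,S)$, there is some $x\in S$ with $(\ell,x)\in T(u)$.
\end{enumerate}
Then
\[\Gamma_{n,d}(r+c_0)\geq\log\frac{|L|\,|X|^2}{\Delta}-\tau-O(1).\]
\end{lemma}
\begin{proof}
Let $h=\log(|L|\,|X|/(2\Delta))$. At most $2^h$ rational points $u$ have $\K(u)\leq h$, so their sets $T(u)$ cover at most half of $L\times X$. Choose $\ell$ so that the set $S$ of all $x$ for which $(\ell,x)$ is not covered has at least $|X|/2$ elements, and let $C=C(\ell,S)$. By (iii), $\K(C)>h$. By (i), the balls $B(p(\ell,x),\delta)$ for $x\in S$ are disjoint subsets of $C$, so (ii) gives $\bm(C)\geq|X|2^{-\tau-1}$. Finally, $2^{-c_0}C\in\cC_d^{(r+c_0)}$, and this scaling changes $\K$ and $\HH$ by $O(1)$.
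\end{proof}

We first work in $\R^3$. We start from Elekes's configuration of points and lines with many incidences~\cite{Elekes} and lift each line to a parabola. With $\eta=0$ below, the planes of all the parabolas through a given point would share a whole line. The terms involving $\eta$ tilt these planes apart while preserving every incidence.

\begin{construction}\label{con:three}
Let $r$ be large, let $k=\lfloor(10\delta)^{-1/5}\rfloor\geq 2$, and let $\eta=1/(10k^3)$, so that $\delta\leq\eta/k^2$. Let
\[X=\{i/k\mid1\leq i\leq k\},\qquad L=X\times\{j/k^2\mid1\leq j\leq k^2\}.\]
For $\ell=(a,b)\in L$ and $x\in X$, let $y=ax+b$ and
\[p(\ell,x)=\big(y+\eta y^2,\ x+2\eta xy,\ x^2\big).\]
\end{construction}

\begin{lemma}\label{lem:three}
$\Gamma_{3,2}(r)\geq r/5-O(\log r)$.
\end{lemma}
\begin{proof}
We verify the conditions of Lemma~\ref{lem:count} for Construction~\ref{con:three}. Let $\varphi(s)=s+\eta s^2$, and for $u=(u_1,u_2,u_3)\in\R^3$ let
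\[F_u(t)=u_1-tu_2+\eta t^2u_3.\]
If $u=p(\ell,x)$, then $F_u(t)=\varphi(y-tx)$. For $\ell=(a,b)$, the points $p(\ell,x)$ therefore lie in the plane $\{u\mid F_u(a)=\varphi(b)\}$. They are bounded, and their third coordinates differ by at least $k^{-2}\geq2\delta$. This is (i). Each $p(\ell,x)$ is a rational point determined by $r$ and one of at most $2k^3$ pairs $(x,y)$, so (ii) holds with $\tau=3\log k+O(\log r)$.

For (iii), fix $u\in\R^3$. Call $\ell\in L$ \emph{close} if $u\in C(\ell,X)$, and let $N$ be the number of close elements. If $N\leq2$, let $T(u)$ consist of all pairs $(\ell,x)$ with $\ell$ close. There are at most $2k$ of these.

Suppose that $N\geq3$. Then $|u_3|\leq2$, and every close $(a,b)$ satisfies
\begin{equation}\label{eq:close}
|F_u(a)-\varphi(b)|\leq2\delta,
\end{equation}
whence
\begin{equation}\label{eq:strip}
|u_1-au_2-b|\leq2\delta+3\eta\leq4\eta.
\end{equation}
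The close elements thus lie in a parallelogram of area $8\eta$, and any three of them span a triangle of area at most $4\eta<k^{-3}/2$. Since they belong to the lattice $k^{-1}\Z\times k^{-2}\Z$, they must be collinear. Their first coordinates are distinct because $8\eta<k^{-2}$. Hence $N\leq k$, and all close elements lie on a line $b=y_0-x_0a$. Comparing~\eqref{eq:strip} for two of them gives
\begin{equation}\label{eq:slope}
|u_2-x_0|\leq8\eta k\leq k^{-2}.
\end{equation}

The polynomial $F_u(t)-\varphi(y_0-x_0t)$ has degree at most $2$, and its coefficient of $t^2$ is $\eta(u_3-x_0^2)$. By~\eqref{eq:close}, its absolute value is at most $2\delta$ at $N$ points of $X$. Three of these points are at mutual distances at least $\lfloor(N-1)/2\rfloor/k\geq N/(4k)$. Lagrange interpolation at these three points gives
\begin{equation}\label{eq:curv}
|u_3-x_0^2|\leq\frac{6\delta}{\eta}\left(\frac{4k}{N}\right)^2\leq\frac{96}{N^2}.
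\end{equation}

Now let $u\in C(\ell,S)$. Then $\ell$ is close, and there is a random variable $x$ with values in $S$ such that $|u-\E\,p(\ell,x)|<\delta$. In particular,
\[|\E x-u_2|\leq\delta+4\eta\leq k^{-2}\qquad\text{and}\qquad|\E x^2-u_3|\leq k^{-2}.\]
By~\eqref{eq:slope}, $|\E x-x_0|\leq2k^{-2}$ and $|x_0|\leq2$. With~\eqref{eq:curv}, this yields
\[\E(x-x_0)^2=(\E x^2-x_0^2)-2x_0(\E x-x_0)\leq\frac{96}{N^2}+\frac{9}{k^2}\leq\frac{105}{N^2}.\]
Some $x\in S$ therefore satisfies $|x-x_0|\leq11/N$. Let $T(u)$ consist of the pairs $(\ell,x)$ with $\ell$ close and $|x-x_0|\leq11/N$. Then $|T(u)|\leq N(22k/N+1)\leq23k$, so (iii) holds with $\Delta=23k$.

Lemma~\ref{lem:count} now tells us that
\[\Gamma_{3,2}(r+c_0)\geq\log\frac{k^5}{23k}-3\log k-O(\log r)=\frac r5-O(\log r).\]
Since $c_0$ is a constant and $r$ is any large integer, the lemma follows.
\end{proof}

With more dimensions available we can match Theorem~\ref{thm:upper}. We use the graphs of affine maps $x\mapsto M(x)\theta$ over the unit ball, where the matrix $M(x)$ is invertible inside the ball and singular on its boundary. An interior point of such a graph determines $\theta$, while a boundary point does not.

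\begin{construction}\label{con:pencil}
Fix $e\geq2$ and $t\geq1$. Let $A$ be a linear map, with integer coefficients, from $\R^e$ to the symmetric $k\times k$ matrices. Assume that there is an integer $c\geq(e-1)/2$ such that, for every $x$, $c$ of the eigenvalues of $A(x)$ equal $-|x|$ and the other $k-c$ lie in $[0,|x|]$. Let $M(x)=I+A(x)$, and let
\[Y=\delta\Z^k\cap[0,1)^k,\qquad\Sigma=\left\{\big(z,\sqrt{1-|z|^2}\big)\;\middle|\;z\in2^{-\lfloor r/2\rfloor}\Z^{e-1},\ |z|\leq1\right\}.\]
Let $L=Y^t$ and $X=\Sigma^t$, and for $\theta\in L$ and $s\in X$ define
\[p(\theta,s)=\big(s_i,M(s_i)\theta_i\big)_{i=1}^t\in\R^{t(e+k)}.\]
\end{construction}

\begin{lemma}\label{lem:pencil}
If $e$, $t$, and $k$ are as in Construction~\ref{con:pencil}, then
\[\Gamma_{t(e+k),\,te}(r)\geq\frac{t(e-1)}2\,r-O(\log r).\]
\end{lemma}
\begin{proof}
We again apply Lemma~\ref{lem:count}, with $r$ large. The set $\Sigma$ lies on the unit sphere, is $\sqrt\delta$-separated, and has $\Theta(\delta^{-(e-1)/2})$ elements. Projecting onto the first $e-1$ coordinates shows that a ball of radius $\rho\geq\sqrt\delta$ contains $O((\rho^2/\delta)^{(e-1)/2})$ of them. The points $p(\theta,s)$ are bounded and depend affinely on $s\in\R^{te}$, so (i) holds with $d=te$.

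For $s_i\in\Sigma$, the matrix $M(s_i)$ has rank $k-c$ and norm at most $2$. Hence $M(s_i)[0,1]^k$ is a bounded subset of a subspace of dimension $k-c$. Given $r$ and $s_i$, we can enumerate the points of $\frac{\delta}{2tk}\Z^k$ at distance less than $\delta/(2t)$ from this set. There are $O(\delta^{c-k})$ of them, and one is at distance less than $\delta/(2t)$ from $M(s_i)\theta_i$. So (ii) holds with
\[\tau=t\big(\log|\Sigma|+(k-c)r\big)+O(\log r).\]

For (iii), write $u=(x_i,y_i)_{i=1}^t$ with $x_i\in\R^e$ and $y_i\in\R^k$, and let $\sigma_i=\max\{1-|x_i|,\delta\}$. Let $T(u)$ be the set of pairs $(\theta,s)$ such that, for every $i$,
\begin{equation}\label{eq:T}
|y_i-M(x_i)\theta_i|\leq(1+\sqrt k)\delta\qquad\text{and}\qquad|s_i-x_i|^2\leq5t\sigma_i.
\end{equation}
Suppose that $u\in C(\theta,S)$. There is a random variable $s$ with values in $S$ whose mean $\bar s$ satisfies $|x_i-\bar s_i|<\delta$ and $|y_i-M(\bar s_i)\theta_i|<\delta$ for all $i$. Since $\|A(x_i-\bar s_i)\|<\delta$ and $|\theta_i|\leq\sqrt k$, the first inequality in~\eqref{eq:T} holds. Since $|s_i|=1$,
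\[\E|s_i-x_i|^2=1-|\bar s_i|^2+|\bar s_i-x_i|^2\leq2(\sigma_i+\delta)+\delta^2\leq5\sigma_i.\]
Thus some $s\in S$ has $\sum_i|s_i-x_i|^2/\sigma_i\leq5t$, and then $(\theta,s)\in T(u)$.

It remains to bound $|T(u)|$. Fix $i$, and use an orthonormal eigenbasis of $M(x_i)$. There are $k-c$ eigenvalues that are at least $1$, and~\eqref{eq:T} confines the corresponding coordinates of $\theta_i$ to intervals of length $O(\delta)$. The other $c$ eigenvalues equal $1-|x_i|$, and the corresponding coordinates lie in intervals of length $O(\delta/\sigma_i)$. This follows from~\eqref{eq:T} if $\sigma_i>\delta$, and from the boundedness of $Y$ if $\sigma_i=\delta$. Since $Y$ is $\delta$-separated, there are $O(\sigma_i^{-c})$ choices of $\theta_i$. There are also $O((\sigma_i/\delta)^{(e-1)/2})=O((\sigma_i/\delta)^c)$ choices of $s_i$. So (iii) holds with $\Delta=O(\delta^{-ct})$.

Up to $O(\log r)$, the bound given by Lemma~\ref{lem:count} is
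\[t\big(kr+2\log|\Sigma|-cr\big)-t\big(\log|\Sigma|+(k-c)r\big)=t\log|\Sigma|=\frac{t(e-1)}2\,r+O(1).\qedhere\]
\end{proof}

Combining the upper and lower bounds gives our main theorem.

\begin{theorem}\label{thm:main}
Let $1\leq d\leq n$, and let $g=\max\{0,\min\{d-1,n-2\}\}$. Then, as $r\to\infty$,
\begin{equation}\label{eq:main}
\frac{gr}{10}-O(\log r)\leq\Gamma_{n,d}(r)\leq\frac{gr}{2}+O(\log r).
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item If $n\leq2$, then $\Gamma_{n,n}(r)=\Theta(\log r)$.
\item If $n=3$ and $d\geq2$, then $\Gamma_{n,d}(r)\geq r/5-O(\log r)$.
\item If $d=2$ and $n\geq4$, or if $d\geq3$ and $n\geq d+(d+1)\lfloor d/2\rfloor$, then
\[\Gamma_{n,d}(r)=\frac{d-1}2\,r\pm O(\log r).\]
\end{enumerate}
\end{theorem}
\begin{proof}
All of the upper bounds follow from Theorem~\ref{thm:upper}. For the lower bounds we use Observation~\ref{obs:mono} freely. Part 1 follows from Observation~\ref{obs:log}, and part 2 from Lemma~\ref{lem:three}.

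The matrix
\[A(x)=\begin{pmatrix}x_1&x_2\\x_2&-x_1\end{pmatrix}\]
has eigenvalues $\pm|x|$, so Lemma~\ref{lem:pencil} applies with $e=k=2$ and $c=1$. Hence, for every fixed $t\geq1$,
\begin{equation}\label{eq:discs}
\Gamma_{4t,2t}(r)\geq tr/2-O(\log r).
\end{equation}
The case $t=1$ proves part 3 for $d=2$. For $d\geq3$ and $x\in\R^d$, the $(d+1)\times(d+1)$ matrix
\[\begin{pmatrix}0&x\\x^{\mathsf T}&0\end{pmatrix}\]
has eigenvalues $|x|,-|x|,0,\ldots,0$. Let $A(x)$ be block diagonal with $c=\lfloor d/2\rfloor$ such blocks. Lemma~\ref{lem:pencil}, with $e=d$, $k=(d+1)c$, and $t=1$, completes part 3.

The lower bound in~\eqref{eq:main} is trivial if $g=0$, and otherwise it follows from part 2 if $n=3$. In the remaining cases $d\geq2$ and $n\geq4$. Then $\lfloor d/2\rfloor\geq(d-1)/2$ and $\lfloor n/4\rfloor\geq(n-2)/5$, so we may apply~\eqref{eq:discs} with $t=\min\{\lfloor d/2\rfloor,\lfloor n/4\rfloor\}\geq g/5$.
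\end{proof}

\begin{corollary}\label{cor:tfae}
For $1\leq d\leq n$, the following conditions on $\R^n$ are equivalent.
\begin{enumerate}[(1)]
\item $\bkappa$ dominates every strongly finite, lower semicomputable outer measure on $\cC_d$.
\item Every locally optimal outer measure $\mu$ satisfies
\[\sup_{C\in\cC_d^{(r)}}\left|\log\frac1{\mu(C)}-\K(C)\right|=o(r).\]
\item $n\leq2$ or $d=1$.
\end{enumerate}
\end{corollary}
\begin{proof}
The deficiency is finite by Theorem~\ref{thm:upper}, so (1) says that $\Gamma_{n,d}(r)=o(r)$. By Theorem~\ref{thm:main}, this is equivalent to (3). Taking $\mu=\bm$ shows that (2) implies (1).

Assume (1), let $\mu$ be locally optimal, and let $C\in\cC_d^{(r)}$. Then $\bkappa(C)\geq2^{-o(r)}\mu(C)$. Since $C$ is a union of balls of radius $2^{-r}$, one such ball $B\subseteq C$ has $\bkappa(B)=\bkappa(C)$. By Theorem~\ref{thm:LL}, $\mu(C)\geq\mu(B)\geq2^{-o(r)}\bkappa(C)$. Both estimates are uniform in $C$, so (2) holds.
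\end{proof}

For balls, condition (2) is the estimate behind the main theorem of~\cite{LL}. The corollary says exactly when that estimate extends to $\cC_d$.

\section{Weak $\eps$-Nets}\label{sec:nets}

We conclude by relating our question to a classical problem in discrete geometry.

\begin{definition}[\cite{HW,ABFK}]
A \emph{weak $\eps$-net} for a nonempty finite set $P\subseteq\R^n$ is a subset of $\R^n$ that meets every convex set containing at least $\eps|P|$ points of $P$. Let $f_n(\eps)$ be the least $N$ such that every such $P$ has a weak $\eps$-net of at most $N$ points, and let
\[\alpha_n=\limsup_{\eps\to0}\frac{\log f_n(\eps)}{\log(1/\eps)}.\]
\end{definition}

It is known that $1\leq\alpha_n\leq n+1$~\cite{ABFK}, that $\alpha_2\leq3/2$~\cite{Rubin}, and that $\alpha_n\geq3/2$ for $n\geq3$~\cite{BBZ}. The translations used in Lemma~\ref{lem:cover} give a nearly linear bound for planar point sets with integer coordinates of moderate length.

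\begin{theorem}\label{thm:grid}
Let $M\geq2$ and $0<\eps\leq1/2$. Every nonempty $P\subseteq\{0,\ldots,M\}^2$ has a weak $\eps$-net of size
\[O\left(\frac{\log^2M}{\eps}\,\log\frac{\log M}{\eps}\right).\]
\end{theorem}
\begin{proof}
Let $\Lambda$ be the set of powers of $2$ in $[M^{-2}/2,M]$, let $V=\{(0,0)\}\cup\{(0,\pm\lambda)\mid\lambda\in\Lambda\}$, and let $J=3|\Lambda|+1=O(\log M)$. Parallelograms, including degenerate ones, have finite VC dimension. By the $\eps$-net theorem of Haussler and Welzl~\cite{HW}, there is therefore a set $N_0$ of $O((J/\eps)\log(J/\eps))$ points that meets every parallelogram containing at least $\eps|P|/J$ points of $P$. The set $N_0-V$ has the stated size. It suffices to show that it meets the convex hull $D$ of any set of at least $\eps|P|$ points of $P$.

Let $w(x)$ be the length of the vertical chord of $D$ above $x$. This function is concave and continuous on the projection of $D$. When $x$ is an integer, the endpoints of the chord have rational heights with denominators at most $M$, so either $w(x)=0$ or $M^{-2}\leq w(x)\leq M$. By concavity, $w$ vanishes either everywhere or at no more than two points. In both cases, the points of $D$ above the zeros of $w$ lie on a single segment contained in $D$.

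For each $\lambda\in\Lambda$ for which the interval $\{x\mid w(x)\geq\lambda\}$ is nonempty, choose a vertical segment of length $\lambda$ in $D$ above each of its endpoints. These segments span a parallelogram $R_\lambda\subseteq D$. If $(x,y)\in D$ and $\lambda\leq w(x)<2\lambda$, then $(x,y)$ belongs to $R_\lambda$ or to one of the two translates $R_\lambda\pm(0,\lambda)$.

Thus $P\cap D$ is covered by at most $J$ sets $R+v$, where $R\subseteq D$ is a parallelogram and $v\in V$. One of them contains at least $\eps|P|/J$ points of $P$, hence a point $q\in N_0$. Then $q-v\in D$.
\end{proof}

This improves on the general bound $O(\eps^{-3/2})$ of~\cite{Plane} whenever the coordinates have at most $\eps^{-c}$ bits for a fixed $c<1/4$. It also shows that integer point sets witnessing $\alpha_2>1$, if there are any, must have coordinates of $\eps^{-\Omega(1)}$ bits.

Our last theorem describes what becomes of our question when the precision is dropped.

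\begin{theorem}\label{thm:exponent}
For every $n\geq1$, $\alpha_n$ is the infimum of the numbers $\alpha>0$ for which there is a constant $\beta>0$ such that every convex set $C\subseteq\R^n$ satisfies
\[\bkappa(C)\geq\beta\,\bm(C)^\alpha.\]
\end{theorem}
\begin{proof}
Extend the definition of a weak $\eps$-net to tuples, counting repeated points with multiplicity. A net must meet the convex hulls of finitely many subtuples, and its points may be taken in the convex hull of the whole tuple. By compactness, the tuples of a given length that have a net of at most $N$ points form a closed set. Tuples of distinct rational points are dense, so $f_n$ is unchanged if we allow repetitions or if we allow only rational points. For a rational tuple and rational $\eps$, linear programming decides which subfamilies of these hulls have a common point and finds a rational one when they do. Hence a smallest net can be computed and can be taken to be rational.

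Let $\alpha>\alpha'>\alpha_n$, and let $C$ be convex with $h=\HH(C)<\infty$. By Lemma~\ref{lem:block}, there are a finite distribution $\mu$ and $j\in\N$ with $\mu(C)\geq2^{-j}$ and $\K(\mu)+j\leq h+O(\log(h+2))$. Regarding $\mu$ as a tuple, we can compute from $\mu$ and $j$ a rational weak $2^{-j}$-net of size $O(2^{\alpha'j})$. This net meets $C$. Since $\alpha'\geq1$,
\[\K(C)\leq\K(\mu)+\alpha'j+O(\log(h+2))\leq\alpha'h+O(\log(h+2))\leq\alpha h+O(1).\]

Conversely, suppose that $\K(C)\leq\alpha\HH(C)+O(1)$ for every convex set $C$. Let $j\geq2$ and $t=\lfloor\log f_n(2^{-j})\rfloor=O(j)$. Given $j$ and $t$, a search finds a finite set $P\subseteq\Q^n$ that has no weak $2^{-j}$-net of fewer than $2^t$ points. Each $q\in P$ satisfies $\K(q)\leq\log|P|+O(\log j)$, since $P$ and its size are computable from $j$ and $t$. Fewer than $2^t$ rational points have complexity less than $t$, so some convex set $C$ avoids all of them and contains at least $2^{-j}|P|$ points of $P$. Then
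\[t\leq\K(C)\leq\alpha\HH(C)+O(1)\leq\alpha j+O(\log j).\]
Since $f_n$ is monotone, it follows that $\alpha_n\leq\alpha$.
\end{proof}

In the plane, then, replacing the error $O(\log r)$ in Theorem~\ref{thm:upper} by $o(\HH(C))+O(1)$, for all convex sets $C$, is equivalent to proving that $\alpha_2=1$. We leave this open, along with the exact rate of $\Gamma_{n,d}$ in the cases with $g\geq1$ that are not covered by part 3 of Theorem~\ref{thm:main}.

\end{document}
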